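# The Shared Pipelined Set Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipelined set cover models the ordering of correlated filters within one query. We study $m$ conjunctive queries that have filters in common, a case left open when the problem was introduced. The conventional way to share their work is a *tree plan*, in which pipelines share prefixes. We show that finding a tree plan within a factor $m^{1-\epsilon}$ of the best one is NP-hard. Our main result is that the *cost* of the best tree plan can nevertheless be matched up to a polylogarithmic factor, under arbitrary correlations. A greedy algorithm interleaves the $m$ pipelines into a fixed schedule in which every filter outcome is visible to all queries. This schedule costs at most $(2+\ln m)^2+1$ times as much as the best tree plan. Up to a factor $1+\epsilon$, the same bound is attained from a sample, and online with full feedback, once the number of records is polynomial in the size of the queries, $1/\epsilon$, and the spread of the filter costs. If exact conditional selectivities are available at run time, a second greedy algorithm is within $O(\log m)$ of the best set of pipelines sharing a cache. This factor is optimal up to a constant unless $P=NP$.

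## 1 Motivation

A publish-subscribe system or stream processor evaluates many standing queries on every arriving record [4, 13]. Each query is a conjunction of filters, and the same filter often appears in many queries. For example, a stream of photographs may have these subscriptions:

1. $q_1$: `outdoor` and `snow` and `face`.
2. $q_2$: `outdoor` and `snow` and `dog`.
3. $q_3$: `indoor` and `face` and `dog`.

Each filter is an expensive classifier. The first two queries can share the prefix (`outdoor`, `snow`). Alternatively, $q_1$ can share `face` with $q_3$, or $q_2$ can share `dog` with $q_3$. The right choice depends on the costs and on the correlations. For instance, `outdoor` drops almost nothing once `snow` has been applied.

For one query, this is the *pipelined set cover* problem of Munagala, Babu, Motwani, and Widom [14]. They showed that the greedy ordering is a 4-approximation under arbitrary correlations and costs, and the factor 4 is optimal unless $P=NP$ [6]. Their paper closes by asking for approximation algorithms for a set of pipelines that can share operator sequences.

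Optimizing $m$ pipelines separately gives a $4m$-approximation, and a loss of order $m$ does occur. Suppose every query consists of a private filter of cost 1 and a common filter of cost 2, and every filter drops every record. Separate optimization pays $m$ where 2 suffices.

Later work obtained guarantees for sharing under one of two assumptions. The first is that the filters are independent. For $n$ independent filters, Munagala, Srivastava, and Widom [15] gave an $O(\log^2 m\log n)$-approximation to the best adaptive strategy, and this was improved to a single logarithm [10, 12]. The second is that the distribution is given as a list of $N$ possible records. Algorithms for scenario submodular cover then give an $O(\log(mnN))$-approximation to the best adaptive strategy [9, 16]. These algorithms work partly by identifying which listed record is being processed, so they promise nothing about records outside the list. Moreover, $N$ can be $2^n$, and then the ratio is linear in $n$.

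Other guarantees concern different objectives. Submodular ranking [2] competes with one global order in which no filter is skipped. The multi-query optimizer of [11] approximates the benefit of sharing, under a supermodularity assumption.

The single-query theorem of [14] needs neither independence nor a short list of records. It produces a small plan from polynomially many statistics. Our goal is a theorem of this kind for many queries.

## 2 Our Contribution

We give algorithms for shared filters whose ratios are polylogarithmic in $m$ and depend on nothing else. To our knowledge, they are the first such guarantees under arbitrary correlations. We compare with the best plan made of pipelines. Some restriction of the benchmark is necessary: from samples, one cannot compete with all adaptive strategies even when $m=2$ (Section 6.3). Chawla et al. [3] took the same view of correlated search problems.

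### 2.1 Competing with Tree Plans

Pipelines that share prefixes form a *tree plan*. We show that computing a tree plan within $m^{1-\epsilon}$ of the best one is NP-hard, even for unit costs (Theorem 4). In the worst case, an optimizer that must output a tree can therefore do little better than ignore sharing.

The obstacle disappears if queries may see each other's filter outcomes, as they do in eddy-based systems [1, 13]. A *schedule* is a fixed list of instructions of the form "if query $q$ has not yet been dropped, evaluate its filter $f$." Our main result (Theorem 1) is that a greedily built schedule costs at most
$$(2+\ln m)^2\cdot TREE+U .$$
Here $TREE$ is the cost of the best tree plan. The term $U\le TREE$ is the cost of verifying the satisfied queries, which every strategy pays. For one query whose filters drop all records, we recover the algorithm of [14] and its factor 4.

The algorithm never decides which queries belong together. In the analysis, we sum the greedy inequalities over the queries that share a node of the unknown optimal tree. This bounds a second moment of the work remaining at the node, and the theorem follows from that bound.

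The analysis of this algorithm is tight up to a constant factor. Up to a factor $1+\epsilon$, its guarantee can also be obtained from a sample (Theorem 2), and online when all outcomes are revealed after each record (Theorem 5). Both results need a number of records polynomial in $m$, $n$, $1/\epsilon$, and the spread of the costs.

### 2.2 Competing with Cached Pipelines

A stronger benchmark lets $m$ arbitrary pipelines share a cache, so that each filter is paid for at most once per record. Suppose the executor can obtain exact selectivities conditioned on the outcomes seen so far. This holds, for example, when the instance is given explicitly as in [14]. We show that the greedy rule of [15], run with these selectivities, is within $O(\log m)$ of the stronger benchmark under arbitrary correlations (Theorem 3). No polynomial-time algorithm achieves $(1-\epsilon)\ln m$ against either benchmark unless $P=NP$.

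### 2.3 Organization

- Section 3 defines the problem and the classes of plans.
- Section 4 analyzes the greedy schedule and shows how to compute it from a sample.
- Section 5 treats conditional selectivities, and Section 6 proves the lower bounds.
- Section 7 gives the online algorithm.

## 3 Preliminaries

Records are drawn from a distribution $\mu$ on a finite set. In examples we use unnormalized weights, which does not affect any ratio. There are $n$ filters. Filter $f$ has cost $c_f>0$ and drops the set of records $S_f$. There are $m$ queries, each a nonempty set of filters. A record *satisfies* $q$ if it lies outside $S_q=\bigcup_{f\in q}S_f$. We write
$$\ell=\ln m,\qquad \kappa=\frac{\sum_f c_f}{\min_f c_f}.$$

A *strategy* evaluates filters on a record one at a time, and each choice depends only on earlier outcomes. A query is *alive* as long as none of its evaluated filters has dropped the record. The strategy may stop only when all filters of all alive queries have been evaluated. Its cost is the expected total cost of its evaluations. Every strategy pays at least
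$$U=\sum_f c_f\cdot\Pr[\text{the record satisfies some query containing } f].$$
A query is *pending* on a record if it is alive although the record does not satisfy it.

We use three classes of plans.

**Tree plans.** A tree plan is a rooted forest in which each node $v$ carries a filter $f_v$, of cost $c_v$. Every query $q$ has a downward path $P_q$ that starts at a root and lists exactly the filters of $q$, once each. Every node lies on some such path. Node $v$ processes the set $R_v$ of records that pass all its proper ancestors. With $r_v=\mu(R_v)$, the plan costs $\sum_v c_vr_v$. The minimum cost is $TREE$.

**Cached plans.** A cached plan gives each query an ordering of its filters. Each pipeline runs until its first drop. A filter is paid for once on a record if at least one pipeline reaches it. The minimum cost is $CACHE$. The paths of a tree plan form a cached plan that costs no more, so
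$$U\le CACHE\le TREE.$$
Cached plans also include every global order that skips the filters no alive query contains.

**Schedules.** An *instruction* is a pair $(q,f)$ with $f\in q$. It evaluates $f$ if $q$ is alive and $f$ has not yet been evaluated. If $f$ drops the record, then every query containing $f$ ceases to be alive. A schedule is an ordering of all the instructions, of which there are at most $mn$. Every schedule is a strategy, and running it takes one bit of state per query and per filter.

## 4 Greedy Algorithm

We build the schedule from left to right. Given the instructions chosen so far, let $A_q$ be the set of records on which $q$ is pending. Let $a_q=\mu(A_q)$ and $M=\sum_q a_q$. For $x\in S_f$, let $k_f(x)$ be the number of queries $q'$ with $f\in q'$ and $x\in A_{q'}$. For $x\notin S_f$, let $k_f(x)=0$. The *gain* of an instruction is
$$g(q,f)=\int_{A_q}k_f\,d\mu .$$
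Appending $(q,f)$ reduces $M$ by exactly $g(q,f)$, since $f$ drops no record that satisfies $q$. The gain counts all the queries that the instruction resolves.

While $M>0$, some instruction has positive gain. Among these, the algorithm appends one with the smallest *price*
$$\frac{c_f\,a_q}{g(q,f)} .$$
An appended instruction has gain zero from then on, so there are at most $mn$ steps. When $M=0$, the remaining instructions are appended in any order. In total the algorithm uses $O(m^2n^2)$ expectations under $\mu$.

To analyze it, fix an optimal tree plan. For $z>0$ define
$$C(z)=\sum_{v:\,r_v>z}c_v,\qquad W(z)=\sum_{v:\,z/m<r_v\le z}c_vr_v,\qquad \Phi(z)=2C(z)+\frac{W(z)}{z}.$$
Node $v$ contributes $2c_vr_v+\ell c_vr_v$ to $\int_0^\infty\Phi$. Therefore
$$\int_0^\infty\Phi\Big(\frac{y}{2+\ell}\Big)\,dy=(2+\ell)^2\cdot TREE. \tag{1}$$

The next lemma shows that $\Phi$ bounds the smallest price. It holds for arbitrary sets $A_q$, which we will use in Section 7.

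**Lemma 1.** *Let $A_q\subseteq S_q$ be any sets, and define $a_q$, $M$, and $g$ from them as above. Suppose $p>0$ and $p\cdot g(q,f)\le c_fa_q$ for every instruction $(q,f)$. Then $p\le\Phi\big(\frac{y}{2+\ell}\big)$ for all $0<y\le M$.*

*Proof.* Let $G_v$ be the set of queries whose paths contain $v$. Let $D_v=R_v\cap S_{f_v}$ be the set of records dropped at $v$, and let $d_v=\mu(D_v)$. Define
$$h_v(x)=|\{q\in G_v: x\in A_q\}|,\qquad H_v=\sum_{q\in G_v}a_q,\qquad b_v=\int_{D_v}h_v\,d\mu .$$
The sets $D_v$ for $v\in P_q$ partition $S_q$, so $\sum_v b_v=M$. Nodes with $d_v=0$ contribute nothing to this sum, and we ignore them below.

Sum the hypothesis for $(q,f_v)$ over all $q\in G_v$. This gives $p\int h_vk_{f_v}\,d\mu\le c_vH_v$. On $D_v$ we have $k_{f_v}\ge h_v$, so
$$p\int_{D_v}h_v^2\,d\mu\le c_vH_v .$$
We use this in two ways. First, $h_v\le h_v^2$ and $H_v\le M$. Second, $b_v^2\le d_v\int_{D_v}h_v^2\,d\mu$ by the Cauchy–Schwarz inequality. Hence
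$$b_v\le\frac{c_vM}{p}\qquad\text{and}\qquad b_v\le\sqrt{\frac{d_vc_vH_v}{p}} . \tag{2}$$

Put $\alpha=1/(2+\ell)$ and $z=\alpha y$. Associate with $v$ the interval $I_v=(r_v-d_v,\,r_v]$. A child of $v$ processes mass $r_v-d_v$, so the intervals along any path are disjoint. For a node with $r_v\le z$, let $e_v$ be the length of $I_v\cap(z/m,\,z]$. Then $d_v-e_v$ is the length of $I_v\cap(0,\,z/m]$. We split $M$ into three sums:
$$M=\sum_{r_v>z}b_v+\sum_{r_v\le z}\Big(1-\frac{e_v}{d_v}\Big)b_v+\sum_{r_v\le z}\frac{e_v}{d_v}\,b_v .$$

The first sum is at most $M\,C(z)/p$ by (2).

For the second sum we use $b_v\le|G_v|\,d_v$. By disjointness of the intervals, the sum is at most
$$\sum_q\ \sum_{v\in P_q,\ r_v\le z}(d_v-e_v)\le m\cdot\frac zm\le\alpha M .$$

In the third sum only nodes with $e_v>0$ matter, and these have $z/m<r_v\le z$. By (2), the bound $e_v\le d_v$, and the AM–GM inequality,
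$$\frac{e_v}{d_v}\,b_v\le\sqrt{\frac{e_vc_vH_v}{p}}\le\frac\alpha2\cdot\frac{H_ve_v}{r_v}+\frac{c_vr_v}{2\alpha p}.$$
Every $t\in I_v$ has $1/r_v\le 1/t$. Summing over these nodes therefore gives
$$\sum_v\frac{H_ve_v}{r_v}=\sum_qa_q\sum_{v\in P_q}\frac{e_v}{r_v}\le\sum_qa_q\int_{z/m}^z\frac{dt}{t}=\ell M .$$
Also $1/\alpha=y/z\le M/z$. So the third sum is at most $\alpha\ell M/2+M\,W(z)/(2pz)$.

Adding the three bounds and dividing by $M$, we get
$$1\le\alpha+\frac{\alpha\ell}{2}+\frac{\Phi(z)}{2p}=\frac12+\frac{\Phi(z)}{2p}.$$
Thus $p\le\Phi(z)$. ∎

We now add up the cost. An evaluation caused by $(q,f)$ takes place either on a record that satisfies $q$ or on a record where $q$ is pending. No filter is evaluated twice on a record, so evaluations of the first kind cost at most $U$ in total.

Suppose step $i$ appends $(q,f)$ at price $p_i$ and reduces $M$ from $M_i$ to $M_{i+1}$. Its evaluations of the second kind cost at most $c_fa_q=p_i(M_i-M_{i+1})$. Since $p_i$ is the smallest price, Lemma 1 applies with $p=p_i$ and gives
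$$p_i(M_i-M_{i+1})\le\int_{M_{i+1}}^{M_i}\Phi\Big(\frac y{2+\ell}\Big)\,dy .$$
Once $M=0$, evaluations of the second kind cost nothing. Summing over $i$ and using (1) proves our main result.

**Theorem 1.** *For arbitrary costs and correlations, the greedy schedule costs at most $(2+\ln m)^2\cdot TREE+U$. In particular, it is within a factor $(2+\ln m)^2+1$ of the best tree plan.*

### 4.1 Tightness of the Analysis

Let $L\ge2$ and $m=4^L$. The records are the pairs $(j,s)$ with $0\le j<L$ and $0\le s<2^j$, each of weight 1. Filter $f_j$ costs $2^{-j}$ and drops the records with first coordinate $j$. Query $i\in\{1,\dots,m\}$ contains every $f_j$ and two private filters:

- $u_i$ has a tiny cost and drops everything outside $K_i=\{(j,\,i\bmod 2^j):0\le j<L\}$.
- $w_i$ costs $L/(3i)$ and drops everything.

The shared prefix $f_{L-1},\dots,f_0$ drops all records, and in it $f_j$ processes fewer than $2^{j+1}$ of them. So $TREE<2L$.

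The greedy algorithm first takes all the instructions $(i,u_i)$, after which $A_i=K_i$. Suppose the queries with $a_q>0$ are $1,\dots,i$, where $i\ge2^L$. A record $(j,s)$ lies in at most $2i/2^j$ of the sets $K_1,\dots,K_i$. Every instruction that uses some $f_j$ therefore has price at least $L/(2i)$. The cheapest instruction is $(i,w_i)$, with price $L/(3i)$ and actual cost $L^2/(3i)$.

Summing over $2^L\le i\le4^L$, the schedule costs at least $L^3\ln2/3$. Its ratio to $TREE$ is $\Omega(\log^2m)$.

### 4.2 Computing the Schedule from a Sample

Draw $N$ independent records, evaluate all filters on them, and run the greedy algorithm on the empirical distribution. Consider the costs of the at most $(mn)!$ schedules, the cost of one optimal tree plan, and $U$. Each is the mean of a variable with values in $[0,\,m\kappa\min_fc_f]$. Take
$$N=O\Big(\frac{m^2\kappa^2}{\epsilon^2}\Big(mn\ln(2mn)+\ln\frac1\delta\Big)\Big).$$
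By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all these means are estimated to within $\epsilon\min_fc_f\le\epsilon\cdot TREE$. Applying Theorem 1 to the sample then bounds the true cost of the schedule by
$$(1+\epsilon)(2+\ell)^2\,TREE+U+2\epsilon\,TREE.$$
Rescaling $\epsilon$ gives the following.

**Theorem 2.** *For every distribution, a sample of size polynomial in $m$, $n$, $\kappa$, $1/\epsilon$, and $\ln(1/\delta)$ suffices for the greedy algorithm to find, with probability at least $1-\delta$, a schedule of cost at most $(1+\epsilon)(2+\ln m)^2\cdot TREE+U$.*

## 5 Greedy with Conditional Selectivities

We now let the executor consult the distribution while it processes a record. A *history* $\psi$ lists the filters evaluated so far and their outcomes. A *candidate* is an unevaluated filter of an alive query. The *conditional greedy* strategy evaluates a candidate that maximizes
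$$\mathrm{score}(f)=\frac{\Pr[x\in S_f\mid\psi]\cdot|\{q\text{ alive}:f\in q\}|}{c_f},$$
with ties broken by a fixed rule. It stops when there are no candidates. For independent filters this is the rule of [15].

Our analysis uses the comparison of tail probabilities from [10, 16]. Gergatsouli and Tzamos [8] compared a conditional greedy rule with a fixed order for a single search. The new ingredient here is Lemma 2, which finds one cheap set of filters that serves all the pipelines of a cached plan at once.

For $0\le i\le n$, let $\psi_i$ be the history after $i$ evaluations, $T_i$ the cost paid, and $K_i$ the number of pending queries. These stay constant once the strategy stops, and $K_n=0$. The history $\psi_i$ determines $T_{i+1}$. Put $\phi_i=E[K_i\mid\psi_i]$. Evaluating $f$ reduces the number of pending queries by $c_f\cdot\mathrm{score}(f)$ in conditional expectation.

Fix an optimal cached plan, and let $Y$ be its cost on the random record. Call a history $\psi$ *$\tau$-good* if $\Pr[Y>\tau\mid\psi]\le1/3$.

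**Lemma 2.** *If $i<n$ and $\psi_i$ is $\tau$-good, then*
$$E[\phi_{i+1}\mid\psi_i]\le\phi_i\Big(1-\frac{T_{i+1}-T_i}{9\tau}\Big).$$
*In particular, if also $\phi_i>0$, then $T_{i+1}-T_i\le9\tau$.*

*Proof.* We may assume $\phi_i>0$. All probabilities are conditioned on $\psi_i$. Let
$$F=\{f:\ \Pr[Y\le\tau\text{ and the cached plan evaluates }f]\ge1/3\}.$$
Then $\sum_{f\in F}c_f\le3\,E[Y\cdot\mathbf 1_{Y\le\tau}]\le3\tau$. We claim that every alive query $q$ has
$$\Pr[\text{some filter in }F\cap q\text{ drops the record}]\ge\tfrac13\Pr[q\text{ is pending}].$$
If $q\subseteq F$, the two events are the same. Otherwise, let $f$ be the first filter outside $F$ in the pipeline of $q$. The cached plan evaluates $f$ with probability less than $1/3+1/3$. Whenever it does not, an earlier filter of this pipeline has dropped the record, and that filter is in $F$. So the left side exceeds $1/3$, which proves the claim.

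The evaluated filters of an alive query have all passed the record, so only candidates contribute to the left side. A union bound and a sum over the alive queries give
$$\sum_{\text{candidates }f\in F}c_f\cdot\mathrm{score}(f)\ge\phi_i/3.$$
The largest score is therefore at least $\phi_i/(9\tau)$. This gives the first statement, and the second follows from $\phi_{i+1}\ge0$. ∎

Let $T$ be the value of $T_i$ at the first $i$ with $K_i=0$. From then on every alive query is satisfied, so the strategy costs at most $E[T]+U$. Let $u(t)=\Pr[T>t]$.

Fix $t>0$, and put $\lambda=9\ln(4em)$ and $\tau=t/\lambda$. Define two stopping times:

- $\sigma$ is the first $i$ such that $i=n$ or $T_{i+1}>t$.
- $\sigma'$ is the first $i\ge\sigma$ such that $i=n$, or $T_{i+1}>2t$, or $\psi_i$ is not $\tau$-good.

Then $T_\sigma\le t$ and $T_{\sigma'}\le2t$. If $K_\sigma>0$, then $T\ge T_{\sigma+1}>t$. Hence $E[\phi_\sigma]=E[K_\sigma]\le m\,u(t)$.

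By Lemma 2 and the inequality $1-s\le e^{-s}$, the process $\phi_i\,e^{(T_i-T_\sigma)/(9\tau)}$ is a supermartingale from $\sigma$ to $\sigma'$. So
$$E\big[\phi_{\sigma'}\,e^{(T_{\sigma'}-T_\sigma)/(9\tau)}\big]\le m\,u(t). \tag{3}$$

Let $\mathcal G$ be the event that $\psi_{\sigma'}$ is $\tau$-good. If $\mathcal G$ holds and $\phi_{\sigma'}>0$, then $\sigma'<n$ and $T_{\sigma'+1}>2t$. Lemma 2 then gives $T_{\sigma'}>2t-9\tau$, so the exponential in (3) exceeds $e^{t/(9\tau)-1}=4m$. Hence
$$E[K_{\sigma'}\mathbf 1_{\mathcal G}]=E[\phi_{\sigma'}\mathbf 1_{\mathcal G}]\le u(t)/4 .$$

By Markov's inequality applied to $\Pr[Y>\tau\mid\psi_{\sigma'}]$, the event $\mathcal G$ fails with probability at most $3\Pr[Y>\tau]$. Finally, $T>2t$ implies $K_{\sigma'}\ge1$. Therefore
$$u(2t)\le\frac{u(t)}4+3\Pr[Y>t/\lambda].$$
Integrating over $t>0$ gives $E[T]/2\le E[T]/4+3\lambda E[Y]$, that is, $E[T]\le12\lambda E[Y]$.

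**Theorem 3.** *Given exact conditional selectivities, the conditional greedy strategy costs at most $108\ln(4em)\cdot CACHE+U=O(\log 2m)\cdot CACHE$, for arbitrary costs and correlations. It runs in polynomial time when the records are listed explicitly.*

## 6 Lower Bounds

### 6.1 Hardness of Tree Plans

Zuckerman [19] showed that, for every $\epsilon>0$, approximating the chromatic number $\chi$ of an $m$-vertex graph within $m^{1-\epsilon}$ is NP-hard. We reduce from this problem. Pitt and Valiant [17] used coloring in a similar way, to show that a class of formulas is hard to learn unless the learner may output a different representation.

Given a graph on $\{1,\dots,m\}$, let $K=m^5$. There are unit-cost filters $f_1,\dots,f_m$ and $o_1,\dots,o_K$. Query $i$ contains every filter except $f_i$. One record passes all filters. For each edge $\{i,j\}$ there are $m$ records dropped by $f_i$ and $f_j$ and by nothing else. All records have weight 1, and there are at most $m^3$ of them.

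Take an optimal coloring. For each color class $I$, build a tree whose trunk consists of the filters $f_j$ with $j\notin I$, followed by $o_1,\dots,o_K$. Below the trunk, each query in $I$ has a private branch with its remaining filters. Every edge has an endpoint outside $I$, so only one record reaches the nodes labeled $o_k$. The whole plan has at most $m^2$ other nodes. Thus
$$TREE\le\chi K+m^5\le2\chi K.$$

Conversely, take any tree plan, of cost $\Gamma$. For some $k$, the nodes labeled $o_k$ cost at most $\Gamma/K$ in total. The sets $G_v$ of queries passing through these nodes partition the vertices. If $i\in G_v$, then no ancestor of $v$ is labeled $f_i$. We color each part as follows:

- If $G_v$ contains an edge, then $v$ processes at least $m\ge|G_v|$ records. Give each vertex of $G_v$ its own color.
- Otherwise $G_v$ is independent, and $v$ processes at least one record. Give $G_v$ one color.

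This is a proper coloring with at most $\Gamma/K$ colors. A $\rho$-approximate tree plan therefore yields a $2\rho$-approximate coloring.

**Theorem 4.** *For every $\epsilon>0$, it is NP-hard to compute a tree plan of cost at most $m^{1-\epsilon}\cdot TREE$, even with unit costs and explicitly listed records.*

### 6.2 A Logarithmic Loss Is Necessary

As in [15], set cover gives a lower bound for all strategies. Take unit costs and a single record that every filter drops. Every strategy must evaluate a hitting set of the queries. Both $TREE$ and $CACHE$ equal the size of a minimum hitting set. Approximating a minimum hitting set of $m$ sets within $(1-\epsilon)\ln m$ is NP-hard [5]. Unless $P=NP$, no strategy that is computed and run in polynomial time achieves this ratio against either benchmark. The factor in Theorem 3 is thus optimal up to a constant.

### 6.3 Unrestricted Strategies Cannot Be Learned

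We adapt an encoding argument from [3]. There are two disjoint queries with $k$ filters each. The filters of the first query cost $1/k$, and their outcomes form a uniformly random string $s\in\{0,1\}^k$. The filters of the second query cost 1. Exactly one of them drops the record, namely the one with index $\theta(s)$. A strategy that knows the function $\theta$ pays 2.

Let $\theta$ be uniformly random, and give a learner at most $2^{k-1}$ samples. With probability at least $1/2$, the string $s$ of a fresh record is absent from the sample. In that case $\theta(s)$ is uniform given $s$ and the sample, and finding the dropping filter takes at least $k/2$ evaluations in expectation. So for some $\theta$ the learner loses a factor of at least $k/8=n/16$ in expectation, although $m=2$.

## 7 Online Problem

Let $x_1,\dots,x_N$ be an arbitrary sequence of records, fixed in advance. In each round the algorithm chooses a schedule and pays its cost on the next record. It then learns the outcomes of all filters on that record. As in [14], we compare with the best fixed plan in hindsight, so $TREE$ and $U$ refer to the uniform distribution on the sequence. Scale the costs so that $\min_fc_f=1$, and fix $\epsilon\in(0,1)$.

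We use the idea of Streeter and Golovin [18] of running one experts algorithm for each position of a greedy solution. Let $p_j=(1+\epsilon)^j\epsilon/m$ for $j=0,\dots,J$, where $J$ is the first index with $p_J>2\kappa$. Then $p_J\le4\kappa$. The schedule consists of blocks $0,\dots,J$, followed by a list of all instructions. Each block has $B=\lceil20\kappa^2m^2/\epsilon^2\rceil$ slots, and a slot either holds an instruction or is empty. Repeated instructions have no effect and can be deleted.

Each slot chooses its content by the Hedge algorithm [7]. In block $j$ and round $t$, the reward of $(q,f)$ is $p_jk_f(x_t)-c_f$ if $q$ is pending on $x_t$ when the slot is reached, with $k_f$ computed at that moment. All other rewards, including that of the empty choice, are 0. The rewards of a slot do not depend on its own random choices, and they lie in $[-\kappa,4\kappa m]$. Its expected average regret against any fixed choice is therefore at most
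$$\delta=O\Big(\kappa m\sqrt{\ln(2mn)/N}\Big).$$

For the analysis, treat a uniformly random round together with the algorithm's random choices as one random record. This changes neither $TREE$ nor $U$. Define $A_q$, $a_q$, and $g$ on this space just before slot $s$, and write $M_s$ for the value of $M$ there. Charge a slot holding $(q,f)$ the amount $c_f$ when $q$ is pending, and let $w_s$ be its expected charge. For a slot in block $j$, the regret bound says
$$p_j(M_s-M_{s+1})-w_s\ \ge\ \max\Big\{0,\ \max_{(q,f)}\big(p_j\,g(q,f)-c_fa_q\big)\Big\}-\delta . \tag{4}$$

Let $M^{(j)}$ be the value of $M$ after block $j$. Put $\eta=4\kappa m/B+\delta$ and $\gamma=m\eta/\epsilon$. Since $M\le m$, block $j$ has a slot with $M_s-M_{s+1}\le m/B$. At this slot, (4) gives $p_j\,g(q,f)\le c_fa_q+\eta$ for every instruction.

Replace $A_q$ by the empty set whenever $a_q<\eta/\epsilon$. This removes mass at most $\gamma$ and increases no gain. The new sets satisfy the hypothesis of Lemma 1 with $p=p_j/(1+\epsilon)$, so
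$$p_j\le(1+\epsilon)\,\Phi\Big(\frac{y-\gamma}{2+\ell}\Big)\qquad\text{for }\gamma<y\le M^{(j)}. \tag{5}$$
For $j=J$ all the new sets are empty. Indeed, a remaining query would have
$$a_q\le\sum_{f\in q}g(q,f)\le\frac{(1+\epsilon)\kappa\, a_q}{p_J}<a_q.$$
Hence $M^{(J)}\le\gamma$, and the final list costs at most $\kappa\gamma$ beyond what is counted in $U$.

By (4), the total charge of block 0 is at most $\epsilon+B\delta$. For $j\ge1$, the total charge of block $j$ is at most $p_j(M^{(j-1)}-M^{(j)})+B\delta$. Write the first term as the integral of $p_j$ over $y\in(M^{(j)},M^{(j-1)}]$. For $y>\gamma$, bound $p_j=(1+\epsilon)p_{j-1}$ by (5). For $y\le\gamma$, bound it by $4\kappa$. Using (1), the expected average cost is at most
$$(1+\epsilon)^2(2+\ell)^2\,TREE+U+\epsilon+5\kappa\gamma+(J+1)B\delta .$$
By the choice of $B$, we have $5\kappa\gamma\le\epsilon+5\kappa m\delta/\epsilon$. The terms containing $\delta$ total at most $\epsilon$ once $N$ is polynomially large. Since $TREE\ge1$, rescaling $\epsilon$ gives the result.

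**Theorem 5.** *Suppose the sequence is fixed in advance, all filter outcomes are revealed after each round, and $N$ exceeds a fixed polynomial in $m$, $n$, $\kappa$, and $1/\epsilon$. Then a randomized online algorithm has expected average cost at most $(1+\epsilon)(2+\ln m)^2\cdot TREE+U$. Its time per round is polynomial in the same parameters.*

## 8 Conclusions and Future Work

Choosing which pipelines should share operator prefixes is as hard to approximate as graph coloring. A query processor can avoid making this choice. If the pipelines see each other's outcomes, a greedy schedule computed from a sample comes within $O(\log^2m)$ of the best choice, whatever the correlations. With exact conditional selectivities at run time, the best polynomial-time factor is $\Theta(\log m)$ unless $P=NP$, even against pipelines that share a cache.

Two questions remain open for plans computed from a sample. First, there is a gap between our upper bound of order $\log^2m$ and the lower bound of order $\log m$. Section 4.1 shows that a better upper bound would need a different algorithm. Second, we do not know whether a polynomial-time learner can come within a polylogarithmic factor of $CACHE$.

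## References

1. R. Avnur and J. Hellerstein. Eddies: Continuously adaptive query processing. In *Proc. ACM SIGMOD*, 2000.
2. Y. Azar and I. Gamzu. Ranking with submodular valuations. In *Proc. ACM-SIAM SODA*, 2011.
3. S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: Learning and approximation. In *Proc. IEEE FOCS*, 2020.
4. J. Chen, D. DeWitt, F. Tian, and Y. Wang. NiagaraCQ: A scalable continuous query system for internet databases. In *Proc. ACM SIGMOD*, 2000.
5. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. ACM STOC*, 2014.
6. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.
7. Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.
8. E. Gergatsouli and C. Tzamos. Weitzman's rule for Pandora's box with correlations. In *Proc. NeurIPS*, 2023.
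9. N. Grammel, L. Hellerstein, D. Kletenik, and P. Lin. Scenario submodular cover. In *Proc. WAOA*, 2016.
10. S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. *ACM Transactions on Algorithms*, 13(1), 2016.
11. T. Kathuria and S. Sudarshan. Efficient and provable multi-query optimization. In *Proc. ACM PODS*, 2017.
12. Z. Liu, S. Parthasarathy, A. Ranganathan, and H. Yang. Near-optimal algorithms for shared filter evaluation in data stream systems. In *Proc. ACM SIGMOD*, 2008.
13. S. Madden, M. Shah, J. Hellerstein, and V. Raman. Continuously adaptive continuous queries over streams. In *Proc. ACM SIGMOD*, 2002.
14. K. Munagala, S. Babu, R. Motwani, and J. Widom. The pipelined set cover problem. In *Proc. ICDT*, 2005.
15. K. Munagala, U. Srivastava, and J. Widom. Optimization of continuous queries with shared expensive filters. In *Proc. ACM PODS*, 2007.
16. F. Navidi, P. Kambadur, and V. Nagarajan. Adaptive submodular ranking and routing. *Operations Research*, 68(3), 2020.
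17. L. Pitt and L. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4), 1988.
18. M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *Proc. NIPS*, 2008.
19. D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.
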